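\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{subsection}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LY}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pf}{Pf}

\title{\textbf{Lee--Yang Zeros and the Limits of Core--Halo Complexity:\\ A Sharp Threshold for Free Fermions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
According to Sharma's Core--Halo Theorem, the generalized statistical complexity $C_q$ of any escort order $q>1$ is maximized by one dominant state above a uniform background. On $n$ binary sites this maximum is $(1-o(1))2^n$. We ask how much of it survives when the partition function has no zeros with all fugacities in the sector $|\arg z|<\pi/k$, where $k>1$. For $1<q<k/(k-1)$ we bound the largest escort probability in terms of the Shannon entropy, with an exponential rate that is optimal for every even integer $k$. For even $k$ and $q>1$, complexity $2^{n-o(n)}$ is attainable if and only if $q\ge k/(k-1)$. For the occupation statistics of free fermions the threshold is exactly $q=2$. For $1<q<2$ we determine their loss in $\ln C_q$ per mode within a factor of two, and show that it is asymptotic to $\frac1{32}(2-q)^2\ln^2(2-q)$ as $q\uparrow2$. For each fixed $q>2$, the maximum of $C_q$ over Slater determinants on $n$ modes is $2^n n^{-1+o(1)}$. The upper bound here comes from proving that the largest Shannon entropy of their occupation statistics is $n\ln2-(1+o(1))\ln n$.
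\end{abstract}

\tableofcontents

\section{Introduction}

A measure of statistical complexity should be small for ordered systems, small for random ones, and large in between. L\'opez-Ruiz, Mancini and Calbet \cite{LMC} built such a measure by multiplying an entropy by a disequilibrium. Its maximizers have one large probability and many equal small ones \cite{AP,CL}. Distributions of this shape also lie on the boundary of the joint range of two R\'enyi entropies \cite{Har,SI}.

Sharma \cite{Sharma} recently took the disequilibrium to be the information energy of the escort distribution, which gives
\[
C_q=e^{H_1}\frac{P_{2q}}{P_q^2},\qquad P_q=\sum_i w_i^q .
\]
The discrete Core--Halo Theorem of that paper says that, for $q>1$, every maximizer is a permutation of $(w_c,w_h,\dots,w_h)$ with $w_c>w_h$. The paper proposes this structure as a universal feature of complex systems and asks for quantum analogues.

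The maximum in that theorem is taken over the whole probability simplex, most of which is unavailable to a given kind of physical system. Since the work of Lee and Yang \cite{YL}, the absence of a phase transition has been expressed as the absence of zeros of the partition function near the positive real axis. Free fermions satisfy such a condition automatically. Our objective is to find how far the theorem extends to these systems.

Suppose that the zero-free region is a sector of half-angle $\pi/k$. The literal two-level form then fails in large systems for every $q>1$. A coarse form may still hold, in which the entropy is $n\ln2-o(n)$ and one configuration has escort probability $e^{-o(n)}$. We show that this too fails for $1<q<k/(k-1)$. It holds for $q\ge k/(k-1)$ when $k$ is even, and for $q\ge2$ in the case of free fermions.

The closest earlier results concern random states. Collura, De Nardis, Alba and Lami \cite{CDAL} computed the annealed participation entropies of Haar-random Slater determinants, including the logarithmic correction. Turkeshi, Sierant and Tarabunga \cite{TST} found that the annealed stabilizer entropies of random Gaussian states freeze at R\'enyi index $2$. Our fermionic example rests on the same competition between the number of minors of a random matrix and their size; sums of powers of all minors also appear in \cite{Raj}. On the analytic side, the use of the Schwarz lemma to bound the response of a system with a zero-free sector is due to Alimohammadi, Anari, Shiragur and Vuong \cite{AASV}; see also \cite{CLV}.

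The present work goes beyond these results in three respects. First, it gives an inequality between entropy and core weight that holds for every distribution in the class, together with matching examples for even $k$. Second, it locates the threshold for the maximal complexity, for even $k$ and for free fermions, and finds the exact asymptotics as the threshold is approached. Third, it proves that no Slater determinant improves on the coefficient of the logarithmic entropy correction of a random one. This determines the maximal complexity of Slater determinants for $q>2$ up to a factor $n^{o(1)}$.

Section~\ref{sec:concepts} fixes notation. Section~\ref{sec:exclusion} derives the inequality, and Section~\ref{sec:construction} constructs the examples. Section~\ref{sec:slater} bounds the entropy of Slater determinants. Section~\ref{sec:theorems} collects these steps into three theorems, and Section~\ref{sec:conclusions} lists what remains open. None of the proofs depends on the results of \cite{Sharma}.

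\section{Necessary Concepts}\label{sec:concepts}

\subsection{Complexity, core weight and deficit}\label{sec:deficit}

A configuration of $n$ binary sites is a subset $S\subseteq\{1,\dots,n\}$. Let $W=(w(S))_S$ be a probability distribution on configurations, with Shannon entropy $H_1$ and R\'enyi entropies $H_q$. Throughout, $q>1$, and
\[
h(p)=-p\ln p-(1-p)\ln(1-p).
\]
Implied constants may depend on $q$ and on the parameter $k$ introduced below. Define the \emph{core weight} and the \emph{deficit} by
\begin{equation}
\kappa_q=\max_S\frac{w(S)^q}{P_q},\qquad \Delta_q=n\ln2-\ln C_q .
\end{equation}
The ratio $P_{2q}/P_q^2$ is the sum of the squared escort probabilities, so it lies between $\kappa_q^2$ and $\kappa_q$. Therefore
\begin{equation}\label{eq:sandwich}
\boxed{(n\ln2-H_1)+\ln\frac1{\kappa_q}\ \le\ \Delta_q\ \le\ (n\ln2-H_1)+2\ln\frac1{\kappa_q}.}
\end{equation}
In particular, $\Delta_q=o(n)$ is equivalent to the coarse core--halo form described in the Introduction.

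Without restrictions, the least deficit tends to zero. To see this, give one configuration probability $n^{-2}$ and share the rest equally. Then $H_1=n\ln2-o(1)$ and $1/\kappa_q\le1+n^{2q}(2^n-1)^{1-q}\to1$.

We shall also use the identity
\[
\ln C_q=(H_1-H_{2q})+(2q-2)(H_q-H_{2q}).
\]
It shows that $\ln C_q$ is additive over independent systems, and positive unless $W$ is uniform on its support.

\subsection{Zero-free sectors}

The partition function of $W$, with one fugacity for each site, is
\begin{equation}
Z_W(z_1,\dots,z_n)=\sum_S w(S)\prod_{i\in S}z_i .
\end{equation}
Let $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$. For real $k>1$, let $\LY_{n,k}$ be the class of distributions for which $Z_W$ has no zero in $(\Sigma_{\pi/k})^n$. This is sector stability in the sense of \cite{AASV}. Put
\begin{equation}
q_k=\frac{k}{k-1}.
\end{equation}

The class $\LY_{n,k}$ is compact by Hurwitz's theorem, and the zero-free condition is preserved by independent products. It is also preserved by the relabelling $S\mapsto S\triangle S_0$. Indeed, this replaces $z_i$ by $1/z_i$ for $i\in S_0$ and multiplies $Z_W$ by a monomial. Relabelling changes neither $H_1$ nor any $P_q$.

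\subsection{Free fermions}\label{sec:fermions}

Let $\mathcal F_n$ be the class of occupation-number distributions of fermionic Gaussian states on $n$ modes. The states may be pure or mixed, and pairing is allowed. The subclass $\mathcal S_n$ comes from Slater determinants. It consists of the distributions
\begin{equation}
w(S)=|\det V_S|^2,\qquad |S|=r,
\end{equation}
where $0\le r\le n$, the complex $r\times n$ matrix $V$ has orthonormal rows, and $V_S$ is formed by the columns in $S$. Both classes are compact and closed under independent products.

Put $\sigma_i=-1$ if $i\in S$ and $\sigma_i=1$ otherwise. A Gaussian state has a real antisymmetric $2n\times2n$ covariance matrix $\Omega$ of operator norm at most one. Wick's theorem \cite{Bravyi} states that $\E\prod_{i\in T}\sigma_i=\Pf\Omega[T]$, where $\Omega[T]$ keeps the rows and columns $2i-1,2i$ for $i\in T$.

Suppose that every $z_i$ has positive real part. Then $u_i=(1-z_i)/(1+z_i)$ satisfies $|u_i|<1$, and
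\[
Z_W(z)=\E\prod_i\frac{1+z_i}{2}(1+u_i\sigma_i)
=\Big(\prod_i\frac{1+z_i}{2}\Big)\sum_T\Pf\Omega[T]\prod_{i\in T}u_i .
\]
Let $J_0=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For nonzero $u_i$ the last sum equals $(\prod_iu_i)\Pf(\Omega+\bigoplus_iu_i^{-1}J_0)$. Its square is therefore $\det\big(I+(\bigoplus_iu_iJ_0^{-1})\Omega\big)$, and by continuity this holds for all $u$. The matrix added to $I$ has norm less than one, so the determinant is nonzero. Hence
\begin{equation}\label{eq:inclusion}
\boxed{\mathcal S_n\subseteq\mathcal F_n\subseteq\LY_{n,2}.}
\end{equation}

\section{Exclusion of the Core}\label{sec:exclusion}

Let $W\in\LY_{n,k}$ and $\theta=\pi/k$. After relabelling, we may assume that $\emptyset$ is a most probable configuration. We show that the zero-free sector forces substantial weight onto the configurations around it.

\subsection{Growth of the partition function}

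Let $x_i<1$ be the probability that $i\in S$, and let $a_i=x_i/(1-x_i)$. Set all fugacities other than $z_i$ equal to $\lambda$, and write
\[
Z_W=A_i(\lambda)+z_iB_i(\lambda),\qquad f_i=B_i/A_i .
\]
Then $f_i(1)=a_i$. We claim that
\begin{equation}\label{eq:odds}
f_i(\lambda)\ge a_i\lambda^{k-1},\qquad 0<\lambda\le1 .
\end{equation}
The argument follows the method of \cite{AASV}.

The claim is clear if $f_i$ is constant. Otherwise $f_i$ is a nonconstant rational function, positive on $(0,\infty)$. Since $Z_W\ne0$ for $\lambda,z_i\in\Sigma_\theta$, the function $f_i$ takes no value in $-\Sigma_\theta$ on $\Sigma_\theta$. It is an open map of the Riemann sphere, and both $0$ and $\infty$ lie in the closure of $-\Sigma_\theta$. So it has no zero or pole in $\Sigma_\theta$, and $|\arg f_i|<\pi-\theta$ there.

Thus $t\mapsto\ln f_i(e^t)$ maps the strip $|\operatorname{Im}t|<\theta$ holomorphically into the strip of half-width $\pi-\theta$, and is real on the real axis. On the axis of a strip, the hyperbolic density is inversely proportional to the width. By the Schwarz--Pick lemma, the derivative at real $t$ has modulus at most $(\pi-\theta)/\theta=k-1$. Integrating from $\ln\lambda$ to $0$ proves \eqref{eq:odds}.

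Now let $g(\lambda)=Z_W(\lambda,\dots,\lambda)/w(\emptyset)$. For $0<\lambda\le1$,
\[
\frac{\lambda g'(\lambda)}{g(\lambda)}=\sum_i\frac{\lambda f_i(\lambda)}{1+\lambda f_i(\lambda)}\ge\sum_i\frac{a_i\lambda^k}{1+a_i\lambda^k}.
\]
Since $g(0)=1$, integration gives
\begin{equation}\label{eq:growth}
\boxed{g(\lambda)\ge\prod_{i=1}^n(1+a_i\lambda^k)^{1/k},\qquad0<\lambda\le1.}
\end{equation}

\subsection{The entropy--core inequality}

For $0\le p\le\frac12$, put
\begin{equation}
a=\frac p{1-p},\qquad \varepsilon=1-\frac q{q_k}.
\end{equation}
When $1<q<q_k$, so that $\varepsilon>0$, define also
\begin{equation}\label{eq:Lambda}
s=\frac{q}{k\varepsilon},\qquad \Lambda(p)=\varepsilon\ln(1+a^s).
\end{equation}

Assume that $1<q<q_k$ and $H_1\ge nh(p)$ with $p>0$. Let $\bar x$ be the mean of the $x_i$. Subadditivity and concavity of entropy give $H_1\le nh(\bar x)$, so $\bar x\ge p$. For $0<b\le1$, the function $x\mapsto\ln(1+bx/(1-x))$ is increasing on $[0,1)$. It is also convex, since its second derivative is
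\[
\frac1{(1-x)^2}-\frac{(1-b)^2}{(1-(1-b)x)^2}\ge0 .
\]
Apply Jensen's inequality to \eqref{eq:growth} with $b=\lambda^k$, and then H\"older's inequality with $q'=q/(q-1)$. This yields
\begin{equation}
(1+a\lambda^k)^{n/k}\le g(\lambda)=\sum_S\frac{w(S)}{w(\emptyset)}\lambda^{|S|}
\le\kappa_q^{-1/q}\,(1+\lambda^{q'})^{n/q'} .
\end{equation}
We have $q(1/k-1/q')=\varepsilon$, so $q'>k$ and $s=q'/(q'-k)$. Choose $\lambda=a^{1/(q'-k)}\le1$. Then $a\lambda^k=\lambda^{q'}=a^s$, and we obtain
\begin{equation}\label{eq:main}
\boxed{H_1\ge nh(p)\quad\Longrightarrow\quad\ln\frac1{\kappa_q}\ge n\Lambda(p).}
\end{equation}
For $p=0$ this statement is trivial.

\subsection{Exclusion of the exact two-level form}\label{sec:exact}

Let $q>1$ be arbitrary. Suppose that $W\in\LY_{n,k}$ has the form $(w_c,w_h,\dots,w_h)$ with $w_c\ge w_h>0$, and put $\tau=w_c/w_h$. Then
\[
f_i(\lambda)=\frac{(1+\lambda)^{n-1}}{(1+\lambda)^{n-1}+\tau-1}.
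\]
Hence $f_i(1/n)\le e/\tau$ and $\tau a_i\ge\frac12\min(\tau,2^{n-1})$. By \eqref{eq:odds}, $\tau a_i\le e\,n^{k-1}$. For large $n$ it follows that $\tau\le2e\,n^{k-1}$, and so
\begin{equation}
\boxed{C_q\le2^n\kappa_q\le\tau^q\le(2e\,n^{k-1})^q .}
\end{equation}
If $w_h=0$, then $C_q=1$.

By contrast, each of our classes contains distributions with $\ln C_q\ge c_0n$ for all $n\ge2$, where $c_0>0$ is fixed. In $\LY_{n,k}$, take independent biased coins. In $\mathcal S_n$, take $\lfloor n/2\rfloor$ particles, each shared in the proportions $1:2$ between its own two modes. The exact two-level form therefore maximizes $C_q$ in none of these classes when $n$ is large.

\section{Construction of Extremal Distributions}\label{sec:construction}

In this section $k$ is an even integer, $n=km$ and $0<p\le\frac12$. Other values of $n$ are handled by adding fewer than $k$ empty sites, which changes the logarithmic estimates by $O(1)$.

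\subsection{The block distribution}

Divide the sites into $k$ blocks of size $m$. Draw a binomial variable $J$ with parameters $m$ and $p$. Then occupy a uniformly random set of $J$ sites in each block, independently. There are $\binom mj^k$ configurations with $J=j$, and each has probability
\begin{equation}\label{eq:block}
(1-p)^ma^j\binom mj^{1-k}.
\end{equation}
The empty configuration is a most probable one. Since $mh(p)=H_1(J)+\E\ln\binom mJ$, we find
\begin{equation}\label{eq:blockvalues}
H_1=nh(p)-(k-1)H_1(J),\qquad\frac1{\kappa_q}=\sum_{j=0}^ma^{qj}\binom mj^{k\varepsilon}.
\end{equation}
If $q\ge q_k$, every term of the sum is at most one. If $q<q_k$, then
\begin{equation}\label{eq:term}
a^{qj}\binom mj^{k\varepsilon}=\Big[\binom mja^{sj}\Big]^{k\varepsilon}\le(1+a^s)^{mk\varepsilon}=e^{n\Lambda(p)} .
\end{equation}
Consequently,
\begin{equation}\label{eq:blockbounds}
\boxed{H_1\ge nh(p)-O(\ln n),\qquad
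\ln\frac1{\kappa_q}\le
\begin{cases}n\Lambda(p)+O(\ln n),&q<q_k,\\ O(\ln n),&q\ge q_k.\end{cases}}
\end{equation}

\subsection{Location of its zeros}\label{sec:zeros}

We now show that the block distribution belongs to $\LY_{n,k}$. For an $m$-tuple $\xi$ of nonzero complex numbers, define $\bar e_j(\xi)$ by
\[
\prod_i(1+\xi_it)=\sum_j\binom mj\bar e_j(\xi)t^j .
\]
Let $\xi*\eta$ be the unordered $m$-tuple with $\bar e_j(\xi*\eta)=\bar e_j(\xi)\bar e_j(\eta)$ for all $j$. Its entries are nonzero. If $z^{(1)},\dots,z^{(k)}$ are the fugacities of the blocks, then \eqref{eq:block} gives
\begin{equation}\label{eq:factor}
Z_W(z)=(1-p)^m\prod_{i=1}^m(1+a\zeta_i),\qquad\zeta=z^{(1)}*\dots*z^{(k)} .
\end{equation}

We need a classical composition property, of the kind proved in \cite{dB}: for $0<\alpha,\beta\le\pi/2$,
\begin{equation}\label{eq:composition}
\xi\in(\Sigma_\alpha)^m,\quad\eta\in(\Sigma_\beta)^m\quad\Longrightarrow\quad\xi*\eta\in(\Sigma_{\alpha+\beta})^m .
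\end{equation}
For completeness we derive it from the Grace--Walsh--Szeg\H{o} theorem \cite{RS}. That theorem says that if a symmetric multiaffine polynomial vanishes at a tuple of points of an open half-plane, then it vanishes at $(\omega,\dots,\omega)$ for some $\omega$ in that half-plane.

Let $\zeta_0$ be an entry of $\xi*\eta$. Apply the theorem to $\sum_j\binom mj\bar e_j(\xi)\bar e_j(\eta)(-1/\zeta_0)^j$ as a polynomial in $\xi$, with the half-plane $-\alpha<\arg\omega<\pi-\alpha$. We get $\zeta_0=\omega\eta_i$ for some $i$. So $\zeta_0$ has an argument in the open interval $(-\alpha-\beta,\ \pi-\alpha+\beta)$, whose length is at most $2\pi$. Thus $\zeta_0$ avoids the ray of argument $-(\alpha+\beta)$. By complex conjugation it also avoids the ray of argument $\alpha+\beta$.

Now move all entries of $\xi$ and $\eta$ linearly to $1$. They stay in their sectors. The entries of $\xi*\eta$ move continuously to $1$ without meeting the origin or either ray. This proves \eqref{eq:composition}.

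Suppose that all fugacities lie in $\Sigma_{\pi/k}$. By repeated use of \eqref{eq:composition}, the composition of the first $k/2$ blocks has its entries in $\Sigma_{\pi/2}$. The same holds for the last $k/2$ blocks. One more application puts every $\zeta_i$ in $\Sigma_\pi$, so no factor in \eqref{eq:factor} vanishes.

\subsection{Realization by Slater determinants}\label{sec:realization}

Let $k=2$. Take a Haar-random unitary $m\times m$ matrix $U$, and set
\begin{equation}
V=\big(\sqrt{1-p}\;I\quad\sqrt p\;U\big).
\end{equation}
The rows of $V$ are orthonormal. Describe a configuration by the set $A$ of empty modes in the first block and the set $B$ of occupied modes in the second, where $|A|=|B|=j$. Its probability is
\begin{equation}\label{eq:slaterlaw}
(1-p)^ma^j\binom mj^{-1}Y_{A,B},\qquad Y_{A,B}=\binom mj\,|\det U_{A,B}|^2 .
\end{equation}
Up to relabelling, this is the block distribution multiplied by the random factors $Y_{A,B}$. Each factor has mean one, by the Cauchy--Binet formula and symmetry. Minors of $U$ have modulus at most one, so $j=0$ gives a most probable configuration.

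The moments of these minors are known \cite{CDAL}, and the following comparison is enough for us. Complementary minors of a unitary matrix have equal moduli, so we may replace $j$ by $j^*=\min(j,m-j)$. Write an $m\times j^*$ standard complex Gaussian matrix as $QR$ by Gram--Schmidt. Then $Q$ is distributed as $j^*$ columns of $U$ and is independent of $R$. The squared modulus of the top square minor of $QR$ is distributed as $\prod_{i\le j^*}\gamma_i$, where the $\gamma_i$ are independent gamma variables of shape $i$ and scale one.

Dividing by the means, we see that $\prod_{i\le j^*}(\gamma_i/i)$ is distributed as $Y=Y_{A,B}$ times an independent variable of mean one. Jensen's inequality gives
\begin{align}
\E Y^q&\le\prod_{i=1}^{j^*}\frac{\Gamma(i+q)}{\Gamma(i)\,i^q}=O\big((1+j^*)^{q(q-1)/2}\big),\\
\E[Y\ln Y]&\le\sum_{i=1}^{j^*}\big(\psi(i+1)-\ln i\big)\le\sum_{i=1}^{j^*}\frac1{2i}\le\frac{1+\ln m}2,
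\end{align}
where $\psi$ is the digamma function.

An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$ \cite{CT}. Hence $H_1(J)\le\frac12\ln n+O(1)$. From \eqref{eq:blockvalues} and \eqref{eq:slaterlaw} we obtain, uniformly in $p$,
\begin{align}
\E H_1&\ge nh(p)-\ln n-O(1),\label{eq:EH}\\
\E\frac1{\kappa_q}&\le1+O(1)\sum_{j=1}^ma^{qj}\binom mj^{2-q}(1+j^*)^{q(q-1)/2}.\label{eq:Ekappa}
\end{align}
The factor $\binom mj^{2-q}$ expresses the balance that causes the freezing in \cite{TST}.

\subsubsection*{The case $1<q<2$}

By \eqref{eq:term}, $\E(1/\kappa_q)=O(n^2e^{n\Lambda(p)})$. Every mode is occupied with probability $p$ or $1-p$, so $nh(p)-H_1\ge0$. By Markov's inequality, there is a $U$ for which both $1/\kappa_q$ and $nh(p)-H_1$ are at most three times their means. This Slater determinant satisfies \eqref{eq:blockbounds}.

\subsubsection*{The case $q=2$}

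For large $n$ take $p=\frac12-n^{-1/2}$. Then $nh(p)=n\ln2-O(1)$ and $a\le e^{-4/\sqrt n}$. The right side of \eqref{eq:Ekappa} is $O((1-a^2)^{-2})=O(n)$. By \eqref{eq:sandwich}, \eqref{eq:EH} and Jensen's inequality, some $U$ has
\begin{equation}\label{eq:q2}
\Delta_2\le3\ln n+O(1).
\end{equation}

\subsubsection*{The case $q>2$}

Take the same $p$. The term $j=m$ in \eqref{eq:Ekappa} is at most $e^{-2q\sqrt n}$. For $0<j<m$ we have $\binom mj\ge\max(m,2^{j^*})\ge(m2^{j^*})^{1/2}$. It follows that $\E(1/\kappa_q-1)\le\eta_n^2$, where $\eta_n=O(n^{-(q-2)/4})$.

The event $1/\kappa_q\le1+\eta_n$ thus has probability at least $1-\eta_n$. Given this event, the nonnegative variable $n\ln2-H_1$ has mean at most $(\ln n+O(1))/(1-\eta_n)=\ln n+O(1)$. So there are Slater determinants with
\begin{equation}\label{eq:qbig}
\boxed{\kappa_q\to1,\qquad H_1\ge n\ln2-\ln n-O(1),\qquad\Delta_q\le\ln n+O(1).}
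\end{equation}

\section{The Maximal Entropy of a Slater Determinant}\label{sec:slater}

A Slater determinant with $r$ particles has $H_1\le\ln\binom nr\le n\ln2-\frac12\ln n$. This explains half of the loss in \eqref{eq:qbig}. We now show that the other half is also unavoidable, because the minors of a matrix cannot be too nearly equal in modulus.

\subsection{Revealing the particles one at a time}

The empty modes of a Slater determinant again follow a distribution in $\mathcal S_n$, as one sees by completing $V$ to a unitary matrix. So we may assume $r\le n/2$. If $r<n/4$, then $H_1\le nh(1/4)$, which is smaller than the bound we seek. Assume therefore that $n/4\le r\le n/2$.

List the occupied modes in uniformly random order as $X_1,\dots,X_r$. When $d$ particles remain hidden, there are $n_d=n-r+d\ge n/2$ modes available to them. Define
\[
\ell_d=\ln n_d-H_1(X_{r-d+1}\mid X_1,\dots,X_{r-d})\ge0,
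\]
together with the differences $u_d=\ell_{d-1}-\ell_d$ for $d\ge2$ and $t_d=u_{d-1}-u_d$ for $d\ge3$. By the chain rule, for every $D\le r$,
\begin{equation}\label{eq:chain}
\ln\binom nr-H_1=\sum_{d=1}^r\ell_d\ \ge\ \sum_{d=1}^D(\ell_d-\ell_D)=\sum_{d=2}^D(d-1)u_d .
\end{equation}

Fix $d\ge2$ and condition on $X_1,\dots,X_{r-d}$. The hidden particles form a Slater determinant of rank $d$. Its columns $y_i\in\mathbb C^d$ are the projections of the columns of $V$ onto the orthogonal complement of the revealed ones \cite{HKPV}. Discard the zero columns, and put
\[
\mu_i=\frac{\|y_i\|^2}d,\qquad v_i=\frac{y_i}{\|y_i\|},\qquad\alpha_{ij}=|\langle v_i,v_j\rangle|^2 .
\]
In this section $\E$ denotes the average over independent indices with distribution $\mu$. An overline denotes the further average over the revealed particles. Since $\sum_iy_iy_i^*=I$, we have
\begin{equation}\label{eq:isotropy}
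\sum_j\mu_j\alpha_{ij}=\frac1d\qquad\text{for every }i .
\end{equation}

By the Cauchy--Binet formula, the next $j$ particles have density $G_j/c_j$ with respect to $\mu^{\otimes j}$. Here $G_j$ is the Gram determinant of the corresponding unit vectors, and
\[
c_1=1,\qquad c_2=1-\frac1d,\qquad c_3=\Big(1-\frac1d\Big)\Big(1-\frac2d\Big).
\]
Let $H^{(j)}$ be the joint entropy of these $j$ particles under the present conditioning.

\subsection{The first two differences}

Let $\phi(x)=x+(1-x)\ln(1-x)$. On $[0,1]$ we have $x^2/2\le\phi(x)\le x^2$, and $\phi(1)=1$. Put
\[
\Theta=\E\phi(\alpha_{ij})-\frac1{n_d}.
\]
The pairs with $i=j$ contribute $\sum_i\mu_i^2\ge1/n_d$ to the expectation. Therefore
\begin{equation}\label{eq:Theta}
\Theta\ge\tfrac12\E[\alpha_{ij}^2;\,i\ne j]\ge0 .
\end{equation}

Since $G_2=1-\alpha_{ij}$, equation \eqref{eq:isotropy} gives $2H^{(1)}-H^{(2)}=(\E\phi(\alpha_{ij})-\phi(1/d))/c_2$. Hence
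\[
u_d=\frac{\overline\Theta+1/n_d-\phi(1/d)}{c_2}+\ln\Big(1-\frac1{n_d}\Big).
\]
Because $n_d\ge d$, we have $1/(c_2n_d)\ge1/(n_d-1)\ge-\ln(1-1/n_d)$. As $\frac12\le c_2\le1$, it follows that
\begin{equation}\label{eq:u}
\boxed{u_d\ge\overline\Theta-2d^{-2}.}
\end{equation}

Now let $d\ge3$. For three indices $i,j,l$, put
\[
\Pi=(1-\alpha_{ij})(1-\alpha_{jl})(1-\alpha_{li}),\qquad\chi=G_3\ln\frac{G_3}\Pi-G_3+\Pi .
\]
If $\Pi=0$, then $G_3=0$, and we set $\chi=0$. Both $G_3$ and $\Pi$ lie in $[0,1]$, where $x\ln x$ has second derivative at least one. Thus
\begin{equation}\label{eq:chi}
\chi\ge\tfrac12(G_3-\Pi)^2 .
\end{equation}

Let $\omega=\E[\alpha_{ij}\alpha_{jl}\alpha_{li}]-d^{-3}$ and $\rho=c_2^3/c_3=1+\frac1{d(d-2)}$. We have $\E G_3=c_3$, and \eqref{eq:isotropy} gives $\E\Pi=c_2^3-\omega$. The hidden particles are exchangeable, so
\[
3H^{(2)}-3H^{(1)}-H^{(3)}=\frac1{c_3}\E\Big[G_3\ln\frac{G_3}\Pi\Big]+\ln\rho=\frac{\E\chi+\omega}{c_3}+1-\rho+\ln\rho .
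\]
By the definition of $t_d$,
\begin{equation}\label{eq:texact}
t_d=\frac{\overline{\E\chi}+\overline\omega}{c_3}+(1-\rho+\ln\rho)+\ln\Big(1-\frac1{(n_d-1)^2}\Big).
\end{equation}

The kernel $\alpha_{ij}$ is the Gram matrix of the vectors $v_i\otimes\bar v_i$. It defines a positive semidefinite operator on $L^2(\mu)$ of trace one. By \eqref{eq:isotropy}, one eigenvalue is $1/d$, and $\omega$ is the sum of the cubes of the others. There are at most $n_d-1$ of these, and their sum is $c_2$. So $\omega\ge c_2^3/(n_d-1)^2$, and $\omega/c_3\ge(n_d-1)^{-2}$.

This offsets the last term of \eqref{eq:texact} up to $O(n_d^{-4})$. The middle term is $O(d^{-4})$. We conclude that
\begin{equation}\label{eq:t}
\boxed{t_d\ge\overline{\E\chi}-O(d^{-4}),}
\end{equation}
with an absolute implied constant.

\subsection{A lower bound on the three-particle term}

We claim that for each $0<\gamma<1/8$ there is an integer $M\ge3$ such that
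\begin{equation}\label{eq:key}
\boxed{M\le d\le\frac{n_d}M\quad\text{and}\quad\Theta\le\frac1{\gamma d^2}\quad\Longrightarrow\quad\E\chi\ge\frac{1-\gamma}{d^3}.}
\end{equation}
The proof uses the positivity of tensor squares, as in Welch's bounds \cite{Welch}. We apply it to third moments, after removing the large overlaps.

Let $\eta>0$ be small in terms of $\gamma$, and then let $M$ be large in terms of both. The hypotheses and \eqref{eq:Theta} give
\begin{align}
\E[\alpha_{ij};\,\alpha_{ij}>\eta]&\le\frac2\eta\Big(\Theta+\frac1{n_d}\Big)\le\frac{2(1+1/\gamma)}{\eta Md}\le\frac{\eta^2}d,\label{eq:large}\\
\E[\alpha_{ij}^2;\,\alpha_{ij}\le\eta]&\le2\Theta\le\frac2{\gamma d^2}.\label{eq:small}
\end{align}
Let $R$ be the set of indices $i$ with $\sum_{j:\alpha_{ij}>\eta}\mu_j\alpha_{ij}\le\eta/d$. By \eqref{eq:large} and Markov's inequality, $\mu(R)\ge1-\eta$.

Consider the Hermitian operators $T_1$ and $T_2$ on $L^2(R,\mu)$ with kernels
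\[
\alpha_{ij}\mathbf 1[\alpha_{ij}\le\eta]\qquad\text{and}\qquad\langle v_i,v_j\rangle^2\,\mathbf 1[\alpha_{ij}\le\eta].
\]
Without the indicators, both would be positive semidefinite, being Gram kernels of $v_i\otimes\bar v_i$ and of $v_i\otimes v_i$. The removed parts have absolute $\mu$-weighted row sums at most $\eta/d$, and hence norm at most $\eta/d$. So all eigenvalues of $T_1$ and $T_2$ are at least $-\eta/d$.

By \eqref{eq:small}, the squares of the eigenvalues of either operator sum to at most $2/(\gamma d^2)$. Its negative eigenvalues therefore contribute at least $-2\eta/(\gamma d^3)$ to the trace of its cube. Testing $T_1$ on the constant function, and using \eqref{eq:isotropy} and \eqref{eq:large}, shows that it has an eigenvalue of at least $(1-2\eta-\eta^2)/d$. Consequently,
\begin{equation}\label{eq:traces}
\Tr T_1^3+\Tr T_2^3\ge\big(1-O(\eta/\gamma)\big)d^{-3}.
\end{equation}

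Let $\mathcal T$ be the set of triples in $R^3$ whose three overlaps $\alpha_{ij},\alpha_{jl},\alpha_{li}$ are at most $\eta$. Write $\|F\|^2=\E[F^2;\mathcal T]$, and put $b=\langle v_i,v_j\rangle\langle v_j,v_l\rangle\langle v_l,v_i\rangle$. Since $2(\operatorname{Re}b)^2=|b|^2+\operatorname{Re}(b^2)$,
\begin{equation}\label{eq:b}
\tfrac12\|2\operatorname{Re}b\|^2=\Tr T_1^3+\Tr T_2^3 .
\end{equation}
Expanding the Gram determinant gives
\[
G_3-\Pi=2\operatorname{Re}b-K,\qquad
K=\alpha_{ij}\alpha_{jl}+\alpha_{jl}\alpha_{li}+\alpha_{li}\alpha_{ij}-\alpha_{ij}\alpha_{jl}\alpha_{li}.
\]
Here $K$ lies between zero and the sum of its first three terms. Averaging first over $l$, and using \eqref{eq:isotropy} and \eqref{eq:small}, we get
\[
\|\alpha_{ij}\alpha_{jl}\|^2\le\frac\eta d\cdot\frac2{\gamma d^2}.
\]
Thus $\|K\|=O(\sqrt{\eta/\gamma})\,d^{-3/2}$. Together with \eqref{eq:chi}, \eqref{eq:traces}, \eqref{eq:b} and the triangle inequality, this gives
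\[
\E\chi\ge\tfrac12\|G_3-\Pi\|^2\ge\big(1-O(\sqrt{\eta/\gamma})\big)d^{-3}.
\]
Taking $\eta$ small enough proves \eqref{eq:key}.

\subsection{Summation over the particles}

Let $n$ be large in terms of $M$, and put $D=\lfloor n/(2M)\rfloor\le r$. For $M\le d\le D$, the first hypothesis of \eqref{eq:key} holds. By Markov's inequality and \eqref{eq:u}, the second fails with probability at most $\gamma(d^2u_d+2)$ over the revealed particles. Since $\chi\ge0$ always,
\[
\overline{\E\chi}\ge\big(1-\gamma-\gamma(d^2u_d+2)\big)d^{-3}.
\]
Insert this into \eqref{eq:t}, with $M$ chosen large enough to absorb the error term. We obtain
\begin{equation}\label{eq:recursion}
u_{d-1}\ge\Big(1-\frac\gamma d\Big)u_d+\frac{1-4\gamma}{d^3},\qquad M\le d\le D .
\end{equation}

It follows by downward induction that
\begin{equation}\label{eq:solution}
u_d\ge\frac{\frac12-4\gamma}{d^2}-\frac3{dD},\qquad M\le d\le D .
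\end{equation}
Indeed, at $d=D$ this is implied by \eqref{eq:u}. The inductive step follows from \eqref{eq:recursion}, from $(1-\gamma/d)/d\le1/(d-1)$, and from
\[
\Big(\frac12-4\gamma\Big)\Big(\frac1{(d-1)^2}-\frac{1-\gamma/d}{d^2}\Big)
=\Big(\frac12-4\gamma\Big)\frac{2+\gamma+O(1/d)}{d^3}\le\frac{1-4\gamma}{d^3},
\]
which holds when $M$ is large.

Use \eqref{eq:solution} in \eqref{eq:chain}, and use $u_d\ge-2/d^2$ for $d<M$. The result is
\[
\ln\binom nr-H_1\ge\Big(\frac12-4\gamma\Big)\ln n-O_\gamma(1).
\]
Since $\binom nr\le2^n/\sqrt n$ and $\gamma$ is arbitrary, we have shown that
\begin{equation}\label{eq:entropybound}
\boxed{\max_{W\in\mathcal S_n}H_1\le n\ln2-(1-o(1))\ln n .}
\end{equation}

\section{The Threshold Theorems}\label{sec:theorems}

We now state the main results. Recall that $q_k=k/(k-1)$ and $\varepsilon=1-q/q_k$, and that for $1<q<q_k$
\[
\Lambda(p)=\varepsilon\ln\bigg(1+\Big(\frac p{1-p}\Big)^{q/(k\varepsilon)}\bigg).
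\]

\begin{theorem}[Entropy--core inequality]\label{thm:one}
Let $k>1$, $1<q<q_k$ and $0<p\le\frac12$. Every $W\in\LY_{n,k}$ with $H_1\ge nh(p)$ satisfies
\[
\kappa_q\le e^{-n\Lambda(p)} .
\]
If $k$ is an even integer, there are $W_n\in\LY_{n,k}$ with
\[
H_1\ge nh(p)-O(\ln n),\qquad\kappa_q\ge n^{-O(1)}e^{-n\Lambda(p)} .
\]
For $k=2$ they can be chosen in $\mathcal S_n$.
\end{theorem}

\begin{proof}
The inequality is \eqref{eq:main}. The block distribution satisfies \eqref{eq:blockbounds}, and it lies in $\LY_{n,k}$ by Section~\ref{sec:zeros}. Section~\ref{sec:realization} supplies the Slater determinants.
\end{proof}

For $1<q<q_k$ and $\nu\in\{1,2\}$, define
\[
F_\nu(q)=\min_{0\le p\le1/2}\big[\ln2-h(p)+\nu\Lambda(p)\big].
\]

\begin{theorem}[Threshold for core--halo complexity]\label{thm:two}
Let $\mathcal C_n$ be $\LY_{n,k}$ for an even integer $k$, or else $\mathcal F_n$ or $\mathcal S_n$, in which case put $k=2$. For each $q>1$ the limit
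\[
\delta(q)=\lim_{n\to\infty}\frac1n\min_{W\in\mathcal C_n}\Delta_q
\]
exists, and the following statements hold.
\begin{enumerate}
\item If $q\ge q_k$, then $\max_{\mathcal C_n}C_q\ge2^nn^{-O(1)}$, so $\delta(q)=0$. Every maximizer has $H_1\ge n\ln2-O(\ln n)$ and $\kappa_q\ge n^{-O(1)}$.
\item If $1<q<q_k$, then
\[
0<F_1(q)\le\delta(q)\le F_2(q)\le2F_1(q).
\]
Moreover, there is a $c>0$ such that every maximizer has $\kappa_q\le e^{-cn}$ for $n\ge2$.
\item As $q\uparrow q_k$,
\[
\delta(q)\sim\frac{(k-1)^2}8\,\varepsilon^2\ln^2\varepsilon .
\]
For free fermions this reads $\delta(q)\sim\frac1{32}(2-q)^2\ln^2(2-q)$.
\end{enumerate}
For $1<q<q_k$, the bound $C_q\le2^ne^{-nF_1(q)}$ holds on $\LY_{n,k}$ for every $n$ and every real $k>1$.
\end{theorem}

\begin{proof}
The classes are closed under independent products, so the least deficit is subadditive in $n$ and the limit exists.

The complexity bound in the first statement follows from \eqref{eq:sandwich} and \eqref{eq:blockbounds} with $p=\frac12$. For fermions it follows from \eqref{eq:q2} and \eqref{eq:qbig}. The left inequality in \eqref{eq:sandwich} then gives the properties of the maximizers.

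Let $1<q<q_k$. For any $W\in\LY_{n,k}$, write $H_1=nh(p)$ with $p\le\frac12$. Then \eqref{eq:sandwich} and \eqref{eq:main} give $\Delta_q\ge nF_1(q)$. This proves the final assertion, and by \eqref{eq:inclusion} it applies to fermions. The examples of Theorem~\ref{thm:one} and the right inequality in \eqref{eq:sandwich} give $\delta\le F_2$. The functions $\ln2-h$ and $\Lambda$ are continuous and nonnegative and have no common zero. Hence $F_1>0$ and $F_2\le2F_1$. By Section~\ref{sec:exact}, a maximizer has $H_1\ge\ln C_q\ge c_0n$. Theorem~\ref{thm:one} then makes its core weight exponentially small.

For the third statement, write $a=e^{-\beta}$ with $\beta\ge0$. The quantity $\ln2-h(p)$ increases with $\beta$ and is asymptotic to $\beta^2/8$ as $\beta\to0$. With $s$ as in \eqref{eq:Lambda}, put
\[
\beta_0=\frac1s\ln\frac1\varepsilon\sim(k-1)\,\varepsilon\ln\frac1\varepsilon .
\]
At $\beta=\beta_0$ we have $\Lambda\le\varepsilon^2=o(\beta_0^2)$, so $F_2\le(1+o(1))\beta_0^2/8$.

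Conversely, fix $0<\eta<1$. If $\beta\le(1-\eta)\beta_0$, then $\Lambda\ge\frac12\varepsilon^{2-\eta}$, which exceeds $\beta_0^2$ for small $\varepsilon$. Otherwise $\ln2-h(p)\ge((1-\eta)^2-o(1))\beta_0^2/8$. Since $\eta$ is arbitrary, $F_1\ge(1-o(1))\beta_0^2/8$.
\end{proof}

\begin{theorem}[Maximal entropy and complexity of Slater determinants]\label{thm:three}
As $n\to\infty$,
\[
\max_{W\in\mathcal S_n}H_1=n\ln2-(1+o(1))\ln n .
\]
For every fixed $q>2$,
\[
\max_{W\in\mathcal S_n}C_q=2^n\,n^{-1+o(1)} ,
\]
and this order is attained by Slater determinants with $\kappa_q\to1$.
\end{theorem}

\begin{proof}
Since $C_q\le e^{H_1}$, both upper bounds follow from \eqref{eq:entropybound}. The states in \eqref{eq:qbig} give both lower bounds.
\end{proof}

\section{Conclusions and Future Perspectives}\label{sec:conclusions}

The range $q>1$ in the Core--Halo Theorem depends on allowing Lee--Yang zeros to approach the positive real axis. Any fixed zero-free sector rules out even the coarse core--halo form for $1<q<q_k$. The original range is recovered as the sector closes, since $q_k\to1$ as $k\to\infty$. Free fermions admit the coarse form exactly for $q\ge2$. For $q>2$, a Slater determinant can place almost all of its escort weight on one configuration while coming within a factor $O(n)$ of the unrestricted maximal complexity. The exponent of $n$ in this factor cannot be lowered.

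Several questions are not settled here.

First, below the threshold we have the exact exponential rate of the core weight, but we know $\delta(q)$ only within a factor of two. For fermions at $q=3/2$, for example, the two bounds are approximately $0.080$ and $0.115$. We expect that $\delta=F_2$, but have no proof.

Second, the optimality of Theorem~\ref{thm:one} is proved only for even $k$, because our composition argument requires convex sectors.

Third, at $q=2$ we know only that the least deficit of a Slater determinant lies between $(1-o(1))\ln n$ and $3\ln n+O(1)$. The upper bounds of Theorem~\ref{thm:three} also do not cover mixed or paired Gaussian states, whose polynomial loss may be smaller.

\end{document}
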